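# Recovering Nonnegative Sources in Elliptic Equations via Adaptive Sampling: Polynomial Complexity in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adaptive sampling removes the curse of dimensionality from the recovery of a nonnegative source in an elliptic equation on the $d$-dimensional cube. The source may be any finite nonnegative measure, and errors are measured in a Wasserstein-type norm. The main result is that a Metropolis random walk driven by the measured potential mixes in polynomial time. This holds in every uniformly elliptic medium with Hölder continuous conductivity, and under adversarial noise of up to 50%. If the medium is known, polynomially many measurements yield an oracle inequality with dimension-free constants for any finite class of candidate sources. If the medium is unknown, they still locate all point sources of non-negligible strength, in polynomial time. Without adaptivity, or without the sign condition, exponentially many measurements are necessary even for exact data.

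**AMS subject classifications:** 35R30, 65N21, 65C05, 65Y20

**Key words:** Inverse source problem, adaptive sampling, curse of dimensionality, weak Poincaré inequality, unknown medium.

## 1. Introduction

Pumping wells, pollutant emissions and gravitating masses are observed through the fields that they generate [10, 13]. In these examples the source has a sign, and it often occupies a small part of the domain.

Let $\Omega=(0,1)^d$ with $d\ge3$, and consider

$$-\nabla\cdot(A\nabla u)+Vu=f\quad\text{in }\Omega,\qquad A\nabla u\cdot\mathbf n=0\quad\text{on }\partial\Omega.\tag{1.1}$$

The unknown $f$ is a nonnegative Borel measure on $\bar\Omega$ of mass at most one. A nonnegative boundary flux is included as the part of $f$ on $\partial\Omega$. A measurement at $x$ returns $y^\delta(x)$ and $z^\delta(x)$. These are arbitrary measurable functions satisfying, almost everywhere,

$$|y^\delta-u|\le\delta(1+u),\qquad |z^\delta-\nabla u|\le\delta\big(\sqrt d\,(1+u)+|\nabla u|\big),\qquad 0\le\delta\le\tfrac12 .\tag{1.2}$$

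This allows both absolute and relative errors of size $\delta$ in every component.

Duan, Jiao, Yang and Zhang [9] studied the case $A=\mathrm{Id}$, with values and gradients measured at uniformly distributed points. They obtained the rate $\delta^{1/2}$ for a neural network reconstruction of a smooth source; see also [15, 27]. At fixed smoothness, their sample size is exponential in $d$. They proposed high-dimensional problems and adaptive sampling as further uses of the method. Dimension-free exponents for related problems rest on Barron or compositional structure [1, 18]. Adaptive placement of collocation points or sensors is used in computations [14, 24], but we know of no polynomial complexity bound for it in this setting. This leaves two questions.

1. Can adaptive sampling remove the curse of dimensionality without any smoothness of the source?
2. Can it do so when the noise is large and the coefficients are unknown?

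We answer both affirmatively, by placing the sensors with density proportional to $1+u$. Randomized search with such an equilibrium was proposed for source seeking in [19]. The difficulty is to bound the time needed to reach equilibrium. The density can have arbitrarily many poles, so the theory of nearly log-concave sampling [2, 17] does not apply.

The closest earlier ideas come from generative modelling. Poisson flow models follow a Newtonian field back to its source [25]. Diffusion models sample in polynomial time when given the scores of a distribution at all Gaussian noise levels [7]. Qin and Risteski [21] prove a polynomial Poincaré inequality for Gaussian mixtures annealed over the noise level. These works use explicit Gaussian or Newtonian kernels. In a heterogeneous medium, the Green function is comparable to the Newtonian kernel only up to factors exponential in $d$ (Example 4.2). Our proof uses the entropy of the heat flow instead of a pointwise comparison.

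### 1.1. Contributions

1. We prove a weak Poincaré inequality with polynomial constants for the potential of every nonnegative source (Theorem 3.1). Hence the sensors can be placed in polynomial time, using noisy values only.
2. For a known medium, we obtain a dimension-free oracle inequality (Theorem 3.2). We also give an explicit polynomial-time reconstruction that competes with the best approximation by $k$ point sources (Theorem 3.3).
3. For an unknown medium, we estimate the source mass in all balls simultaneously and locate the point sources (Theorem 3.4 and Corollary 3.2).
4. We show that both adaptivity and nonnegativity are necessary (Theorem 4.1).

### 1.2. Preliminaries and notations

Let $\Pi:\mathbb R^d\to\bar\Omega$ be the folding map, which is even and $2$-periodic in each coordinate and is the identity on $\bar\Omega$. It is $1$-Lipschitz. Functions on $\Omega$ are extended to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$ by composition with $\Pi$, and $\mathbb T$ carries normalized Lebesgue measure. The conductivity is extended by $A(Sx)=SA(x)S$ for diagonal sign matrices $S$. Extensions of solutions are then solutions on $\mathbb T$.

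**Assumption 1.1.** The matrix $A$ is symmetric with $\mathrm{Id}\le A\le\Lambda\,\mathrm{Id}$, and $V$ is measurable with $0<V_0\le V\le V_1$. For some $H\ge1$ and $\alpha\in(0,1]$, the extension of $A$ satisfies $\|A(x)-A(x')\|\le H|x-x'|^\alpha$.

The last condition holds, for example, if $A$ is Lipschitz and diagonal on $\partial\Omega$. Assumption 1.1 is in force throughout. **The constants $C,c>0$ depend only on $\Lambda,V_0,V_1$.**

We write $B(x,r)$ for a closed Euclidean ball and $\xi$ for a standard Gaussian vector in $\mathbb R^d$. The Neumann semigroup of $\nabla\cdot A\nabla$ is $P_t$, with kernel $p_t$. The Green function of (1.1) is $G$, so that $u=\int G(\cdot,a)\,df(a)$. Standard facts about these objects are collected in Appendix A.

**Definition 1.1.** Let $\mathcal B$ be the set of functions on $\bar\Omega$ with $|\psi|\le1$ and Lipschitz constant at most $d^{-1/2}$. For a signed measure $g$, set

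$$\|g\|_*=\sup_{\psi\in\mathcal B}\int\psi\,dg .$$

For two probability measures, $\|g-g'\|_*$ is their $1$-Wasserstein distance divided by the diameter of $\Omega$.

Section 2 describes the methods and Section 3 states their guarantees. Section 4 contains examples and lower bounds. The proofs are in Section 5, and Section 6 concludes.

## 2. Reconstruction Methods

Inserting the data into the weak form of (1.1) gives the functional

$$\ell^\delta(\psi)=\int_\Omega\big(Az^\delta\cdot\nabla\psi+Vy^\delta\psi\big)\,dx .$$

**Theorem 2.1** (Stability Estimates). *We have*

$$\int_\Omega\frac{|\nabla u|^{3/2}}{(1+u)^{1/2}}\le Cd^{3/4},\qquad\int_\Omega|\nabla u|\le C\sqrt d,\qquad \sup_{\psi\in\mathcal B}\Big|\ell^\delta(\psi)-\int\psi\,df\Big|\le C\delta .$$

*In particular, two sources compatible with the same data satisfy $\|f-f'\|_*\le C\delta$.*

The integral $\ell^\delta(\psi)$ may be carried by an exponentially small part of $\Omega$. We therefore evaluate it by importance sampling. Define the probability densities

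$$\mu=\frac{1+u}{\int_\Omega(1+u)},\qquad \mu^\delta=\frac{1+y^\delta}{Z},\qquad Z=\int_\Omega(1+y^\delta).$$

Since $\int_\Omega u\le1/V_0$, the noise model gives

$$\mu\ge c,\qquad \mu/3\le\mu^\delta\le3\mu,\qquad 1/2\le Z\le C.\tag{2.1}$$

Given a number $m$ of sensors and a tolerance $\varepsilon\in(0,1)$, set

$$\eta=\frac\varepsilon m,\qquad \gamma=\frac12+\frac{V_1}{2\pi^2},\qquad h=\Big(\frac{\eta^2}{Hd^2}\Big)^{1/\alpha},\qquad n=\Big\lceil\frac{(d/\eta)^{2\gamma}}{h^2\eta^2}\Big\rceil.\tag{2.2}$$

---

**Algorithm 2.1** Place the Sensors Adaptively.

Independently for $i=1,\dots,m$:

1. Draw $x$ uniformly from $\Omega$ and measure there.
2. Repeat $n$ times: draw a fresh $\xi$, measure at $x'=\Pi(x+h\xi)$, and move to $x'$ with probability
$$\frac12\min\Big\{1,\frac{1+y^\delta(x')}{1+y^\delta(x)}\Big\}.$$
3. Record $x_i=x$, $y_i=y^\delta(x)$ and $z_i=z^\delta(x)$.

---

The algorithm never evaluates $A$ or $V$. Each step takes $O(d)$ arithmetic operations, and the total number of measurements is

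$$m(n+1)\le3H^{2/\alpha}\Big(\frac{dm}{\varepsilon}\Big)^{4+4/\alpha+V_1/\pi^2}.\tag{2.3}$$

**Known medium.** We estimate $\ell^\delta(\psi)$ by

$$\widehat\ell(\psi)=\Big(\sum_{i=1}^m\frac1{1+y_i}\Big)^{-1}\sum_{i=1}^m\frac{A(x_i)z_i\cdot\nabla\psi(x_i)+V(x_i)y_i\psi(x_i)}{1+y_i}.$$

Let $\mathcal F$ be a finite class of candidate sources. For each $g,g'\in\mathcal F$, choose a function in $\mathcal B$ attaining $\|g-g'\|_*$, and let $\Psi$ be the set of these functions. Following the minimum distance principle [26], define

$$\widehat f_{\mathcal F}\in\arg\min_{g\in\mathcal F}\widehat L(g),\qquad \widehat L(g)=\max_{\psi\in\Psi}\Big|\int\psi\,dg-\widehat\ell(\psi)\Big|.\tag{2.4}$$

A second reconstruction needs no minimization. An independent run of Algorithm 2.1, with $N\ge3$ in place of $m$, gives centres $b_1,\dots,b_N$. Using Shepard's weights [23], define

$$\widehat f_N=\sum_{j=1}^N\widehat\ell(\omega_j)\,\delta_{b_j},\qquad \omega_j(x)=\frac{|x-b_j|^{-q}}{\sum_l|x-b_l|^{-q}},\qquad q=\log N,\tag{2.5}$$

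where $\delta_b$ is the unit point mass at $b$.

**Unknown medium.** We count sensors. For a resolution $s\in(0,1]$, set $r=s\sqrt d$ and

$$\widehat M(x)=\frac{\#\{i:\ |x_i-x|\le2r\}}{m\,s^2}.\tag{2.6}$$

## 3. Convergence Analysis

### 3.1. Mixing of the sensors

For a bounded measurable function $\phi$, let $\bar\phi=\int_\Omega\phi\,dx$ and

$$\mathcal E_h(\phi)=\mathbb E\int_\Omega\min\{\mu(x),\mu(x+h\xi)\}\,\big(\phi(x+h\xi)-\phi(x)\big)^2dx .$$

Our main result is a weak Poincaré inequality, of the kind introduced in [22].

**Theorem 3.1** (Potentials Have No Bottlenecks). *Let $\eta\in(0,1)$, and let $\gamma$ and $h$ be given by (2.2). For every nonnegative source of mass at most one and every bounded measurable $\phi$,*

$$\int_\Omega|\phi-\bar\phi|\,\mu\le\frac Ch\Big(\frac d\eta\Big)^{\gamma}\mathcal E_h(\phi)^{1/2}+C\eta\|\phi\|_\infty .$$

**Corollary 3.1** (Polynomial-Time Sampling). *The joint law of the points $x_1,\dots,x_m$ from Algorithm 2.1 is within total variation distance $C\varepsilon$ of that of $m$ independent samples from $\mu^\delta$.*

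**Remark 3.1.** The density $\mu$ is a time average of a heat flow. This flow carries mass from the poles to the uniform distribution, at a cost bounded by its entropy. A walk with a fixed step could still be blocked if the flow passed through very thin channels. Lemma 5.4 excludes this, and it is the only place where the continuity of $A$ is used.

### 3.2. Oracle inequality

**Theorem 3.2** (A Dimension-Free Oracle Inequality). *If $m\ge\varepsilon^{-6}\log^{3/2}(2|\mathcal F|^2)$, then with probability at least $1-C\varepsilon$,*

$$\|\widehat f_{\mathcal F}-f\|_*\le3\min_{g\in\mathcal F}\|g-f\|_*+C(\delta+\varepsilon).$$

**Remark 3.2** (Neural Networks). Suppose that $\mathcal F$ is parametrized by density or generator networks with $S$ weights of $b$ bits each. Then $\log|\mathcal F|\le Sb$. By (2.3), the number of measurements is polynomial in $d,H,S,b$ and $1/\varepsilon$. No network has to approximate the state $u$. As in [9], this theorem concerns an exact minimizer and does not bound the cost of finding it.

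**Remark 3.3** (Strong Norms). For $g\in W^{1,1}(\Omega)$ and $0<\sigma\le1$, mollifying the sign of $g$ by a Gaussian of variance $\sigma^2$ gives

$$\|g\|_{L^1}\le\sigma\|\nabla g\|_{L^1}+\sigma^{-1}\sqrt d\,\|g\|_* .$$

For sources and candidates bounded in $W^{1,1}$, an error $O(\delta)$ in $\|\cdot\|_*$ thus becomes $O(d^{1/4}\delta^{1/2})$ in $L^1$.

### 3.3. Convergence rates

The remaining reconstructions are computed in polynomial time. Define the $k$-point approximation error

$$e_k(f)=\inf_{a_1,\dots,a_k\in\bar\Omega}\ d^{-1/2}\int\min_j|x-a_j|\,df(x).$$

It vanishes for any $k$ point sources, whatever their separation and strengths.

**Theorem 3.3** (Explicit Reconstruction). *Let $k\ge1$, $N=\lceil3k^2\varepsilon^{-4}\rceil$ and $m\ge\varepsilon^{-6}(3N)^{3/2}$. With probability at least $1-C\varepsilon$,*

$$\|\widehat f_N-f\|_*\le9e_k(f)+C(\delta+\varepsilon)\log(2k/\varepsilon).$$

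**Theorem 3.4** (Unknown Medium). *There is $C_0\ge1$, depending only on $\Lambda,V_0,V_1$, with the following property. Let $s\in(0,1]$, $r=s\sqrt d$ and $m\ge d(\varepsilon s)^{-4}$. With probability at least $1-C\varepsilon$, for all $x\in\bar\Omega$ and $1\le\lambda\le1/s$,*

$$C_0^{-1}f\big(B(x,r)\big)-\varepsilon\ \le\ \widehat M(x)\ \le\ C_0f\big(B(x,\lambda r)\big)+(C_0/\lambda)^{d-2}+\varepsilon .$$

**Corollary 3.2** (Locating Wells). *Suppose that $f$ is a nonempty finite sum of point masses, each of strength at least $p$. In Theorem 3.4, take $\varepsilon<p/(3C_0)$ and $s\le\varepsilon/C_0$. With probability at least $1-C\varepsilon$, the set $\{x_i:\widehat M(x_i)>2\varepsilon\}$ is within Hausdorff distance $C_0r/\varepsilon$ of the support of $f$.*

**Remark 3.4.** The wells are therefore located to any prescribed distance $\kappa$ in time polynomial in $d,H,1/p$ and $1/\kappa$. This holds at $\delta=1/2$ and uses no gradient data. A constant factor in the strengths cannot be avoided, since multiplying $(A,V,f)$ by a constant leaves $u$ unchanged.

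## 4. Examples and Lower Bounds

**Example 4.1** (Concentrated Sources). Normalize the Gaussian source $\exp(-9\sum_j(x_j-0.3)^2)$ to have mass one. Its $L^2$ norm is the $d$-th power of a number larger than one. Error bounds based on Sobolev norms of $f$ are therefore exponentially large for this simple source. The bounds of Section 3 use no such norm.

**Example 4.2** (Anisotropy). Let $A$ be constant and diagonal, with both $1$ and $\Lambda$ among its entries. Near an interior pole $a$, the Green function is asymptotic to a multiple of $\big((x-a)\cdot A^{-1}(x-a)\big)^{1-d/2}$. This function varies by a factor $\Lambda^{d/2-1}$ over each sphere about $a$. An unknown medium thus cannot be treated as moderate noise on a Newtonian potential.

Our lower bounds use Newton's shell theorem, the classical source of nonuniqueness in gravimetry [13].

**Theorem 4.1** (Adaptivity and the Sign Are Necessary). *Let $A=\mathrm{Id}$, $V=1$ and $\delta=0$. Consider randomized methods using at most $e^{d/5}/2$ measurements.*

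*(i) There is a class $\mathcal F$ of at most $2^{d+1}$ nonnegative sources, each of mass at most one, with the following property. Every method that chooses its points before seeing any data has, for some $f\in\mathcal F$, error at least $1/120$ in $\|\cdot\|_*$ with probability at least $1/4$.*

*(ii) The same lower bound holds for adaptive methods on a class of at most $2^d+1$ signed sources, each of total variation at most two.*

On the class in (i), Theorem 3.2 achieves error $C\varepsilon$ with a number of measurements polynomial in $d$ and $1/\varepsilon$.

## 5. Proofs of Lemmas and Theorems

### 5.1. Proofs of stability estimates

For a probability measure $\nu$ on $\bar\Omega$, write

$$\rho_t=P_t\nu,\qquad E(t)=\int\rho_t\log\rho_t\ge0,\qquad I(t)=\int\frac{|\nabla\rho_t|^2}{\rho_t}.$$

Differentiating the entropy gives

$$-E'(t)=\int\frac{A\nabla\rho_t\cdot\nabla\rho_t}{\rho_t}\ge I(t).\tag{5.1}$$

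The first lemma follows Nash's argument [20], keeping track of the dimension.

**Lemma 5.1.** *For $t>0$, we have $\|\rho_t\|_2^2\le(1+t^{-1/2})^d$ and $E(t)\le d\log(1+t^{-1/2})$. For $t\ge1$, we have $\|\rho_t-1\|_1^2\le2de^{-2\pi^2(t-1)}$.*

*Proof.* A probability density $g$ on $(0,1)$ satisfies

$$\sup g\le1+\int|g'|\le1+\Big(\int\frac{g'^2}g\Big)^{1/2}.$$

Tensorization of entropy and concavity of $z\mapsto\log(1+\sqrt z)$ then give, for a probability density $g$ on $\Omega$,

$$\int g\log g\le d\log\Big(1+\Big(\frac1d\int\frac{|\nabla g|^2}{g}\Big)^{1/2}\Big).$$

Take $g=\rho_t^2/\|\rho_t\|_2^2$. By Jensen's inequality, the left side is at least $\log\|\rho_t\|_2^2$. Hence $\theta=\|\rho_t\|_2^{2/d}-1\ge0$ satisfies $\|\nabla\rho_t\|_2^2\ge\frac d4\theta^2\|\rho_t\|_2^2$.

Since $\frac d{dt}\|\rho_t\|_2^2\le-2\|\nabla\rho_t\|_2^2$, we obtain $\theta'\le-\theta^3/2$, and so $\theta\le t^{-1/2}$. This is the first bound. The second follows from $E(t)\le\log\|\rho_t\|_2^2$.

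Finally, (5.1) and the logarithmic Sobolev inequality give $E'\le-2\pi^2E$. The third bound follows from $E(1)\le d$ and Pinsker's inequality. $\square$

**Lemma 5.2.** *For $0<t\le1$,*

$$p_t(x,a)\le(C/\sqrt t)^d\,e^{-c|x-a|^2/t}.$$

*Moreover, $p_t\le C^d$ for $t\ge1$, and $G(x,a)\le(C\sqrt d/|x-a|)^{d-2}$.*

*Proof.* This is Aronson's bound [3] with explicit dependence on $d$. We use the iteration of [11].

Let $\rho_t=p_t(\cdot,a)$, $t\le1$ and $R>0$. Put

$$t_k=2^{-k}t,\qquad R_k=\tfrac R2(1+2^{-k/4}),\qquad Q_k=\|\rho_{t_k}\|_{L^2(|x-a|\ge R_k)}.$$

Split $\rho_{t_{k+1}}$ at the radius $R_{k+1}$ and apply $P_{t_{k+1}}$. The Davies–Gaffney inequality and Lemma 5.1 yield

$$Q_k\le Q_{k+1}+\big(2^{(k+3)/2}t^{-1/2}\big)^{d/2}\exp(-c\,2^{k/2}R^2/t).$$

The Gaussian bound of Lemma A.1 shows that $Q_k\to0$. If $R^2\ge Cdt$ with $C$ large, then $2^{kd/4}\exp(-c\,2^{k/2}R^2/(2t))\le2^{-k}$. Summing over $k$ gives

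$$Q_0\le(C/\sqrt t)^{d/2}e^{-cR^2/t}.$$

For $R^2<Cdt$, this follows directly from Lemma 5.1 with a larger constant.

In $p_{2t}(x,a)=\int p_t(x,z)p_t(z,a)\,dz$, every $z$ is at distance at least $|x-a|/2$ from $x$ or from $a$. The Cauchy–Schwarz inequality now proves the first claim. The second follows from the semigroup property.

With $R=|x-a|\le\sqrt d$, we conclude that

$$G(x,a)\le\int_0^\infty e^{-V_0t}p_t(x,a)\,dt\le C^d\big(1+\Gamma(d/2-1)R^{2-d}\big)\le(C\sqrt d/R)^{d-2}.$$

The last step uses $\Gamma(d/2-1)\le2d^{d/2-1}$ and $d\le3(d-2)$. $\square$

**Lemma 5.3.** *Let $0<s\le1$ and $r=s\sqrt d$. For closed $K\subseteq\bar\Omega$, $x\in\bar\Omega$ and $1\le\lambda\le1/s$,*

$$\mu^\delta\{\operatorname{dist}(\cdot,K)\le r\}\ge cs^2f(K),\qquad \mu^\delta\big(B(x,2r)\big)\le s^2\Big(Cf\big(B(x,\lambda r)\big)+(C/\lambda)^{d-2}\Big).$$

*Proof.* By (2.1), we may replace $\mu^\delta$ by $1+u$.

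Lemma 5.2 gives $\int_{|z-a|>r}p_t(z,a)\,dz\le C^de^{-cs^2d/t}$ for $t\le1$. This is at most $1/2$ for $t\le c's^2$, with $c'$ small. The first inequality follows from $G\ge\int_0^\infty e^{-V_1t}p_t\,dt$.

For the second, let $B=B(x,2r)\cap\Omega$. Then $|B|\le\min\{1,(Cs)^d\}\le Cs^2$. As $d\ge3$, for every $a$,

$$\int_Bp_t(z,a)\,dz\le\min\big\{1,(Cs)^d(1+t^{-1/2})^d\big\}\le\min\big\{1,Cs^3(1+t^{-3/2})\big\}.$$

Integrating against $e^{-V_0t}$ gives $\int_BG(\cdot,a)\le Cs^2$. This settles the case $\lambda\le4$. For larger $\lambda$, it bounds the contribution of the poles in $B(x,\lambda r)$.

If $\lambda>4$ and $|a-x|>\lambda r$, then Lemma 5.2 gives

$$\int_BG(\cdot,a)\le(Cs)^d\big(C/(\lambda s)\big)^{d-2}\le s^2(C/\lambda)^{d-2}.$$

Since $s\le1/\lambda$, the same bound holds for $|B|$. $\square$

We next represent $\mu$ by a heat flow. By (1.1),

$$(V_1-\nabla\cdot A\nabla)(1+u)=V_1+f+(V_1-V)u .$$

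The right side is a nonnegative measure of mass $V_1\int_\Omega(1+u)$. From now on, let $\nu$ be this measure normalized to mass one. Then

$$\mu=V_1\int_0^\infty e^{-V_1t}\rho_t\,dt.\tag{5.2}$$

*Proof of Theorem 2.1.* The function $(v,b)\mapsto|v|^{3/2}b^{-1/2}$ is convex. Hence (5.2) and Hölder's inequality give

$$\int|\nabla\mu|^{3/2}\mu^{-1/2}\le V_1\int_0^\infty e^{-V_1t}I(t)^{3/4}dt .$$

By (5.1), $\int_t^{2t}I^{3/4}\le t^{1/4}E(t)^{3/4}$. Summing over $t=2^k$, $k\in\mathbb Z$, and using Lemma 5.1 bounds the right side by $Cd^{3/4}$. This proves the first estimate. Hölder's inequality gives the second.

For $\psi\in\mathcal B$, the weak form of (1.1) and the noise model yield

$$\Big|\ell^\delta(\psi)-\int\psi\,df\Big|\le\delta\int\Big((\Lambda+V_1)(1+u)+\Lambda d^{-1/2}|\nabla u|\Big)\le C\delta .\qquad\square$$

### 5.2. Proof of the mixing bound

In this subsection, spatial integrals are over $\mathbb T$. By the reflection symmetry of $\xi$, this does not change $\mathcal E_h$.

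Entropy dissipation alone bounds the left side of the next inequality by a multiple of $|v|^2$. We need an extra power of $|v|$.

**Lemma 5.4** (No Thin Channels). *For $t_0>0$ and $v\in\mathbb R^d$,*

$$\int_{t_0}^\infty\!\!\int\rho_t(x)\,\mathbf 1\{\rho_t(x)>e\,\rho_t(x+v)\}\,dx\,dt\le C|v|^2\Big(|v|^2I(t_0)+H^2|v|^{2\alpha}E(t_0)\Big).$$

*Proof.* We drop the subscript $t$. Write $w=\log\rho$ and $g^v=g(\cdot+v)$, and set

$$\zeta_v=w-w^v,\qquad J(v)=\int\sqrt{\rho\rho^v}\,|\nabla\zeta_v|^2 .$$

**Step 1.** We compare the flow with its translate. Computations of this type for two Fokker–Planck equations appear in [5].

The density $\rho^v$ evolves with conductivity $A^v$. Integration by parts gives

$$\frac d{dt}\int\sqrt{\rho\rho^v}=\frac14\int\sqrt{\rho\rho^v}\ \nabla\zeta_v\cdot\big(A\nabla w-A^v\nabla w^v\big).$$

The bracket equals both $A^v\nabla\zeta_v+(A-A^v)\nabla w$ and $A\nabla\zeta_v+(A-A^v)\nabla w^v$. Its scalar product with $\nabla\zeta_v$ is therefore at least

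$$\tfrac12|\nabla\zeta_v|^2-\tfrac12H^2|v|^{2\alpha}\min\{|\nabla w|^2,|\nabla w^v|^2\}.$$

Using $2\sqrt{\rho\rho^v}\le\rho+\rho^v$, we obtain

$$8\frac d{dt}\int\sqrt{\rho\rho^v}\ge J(v)-H^2|v|^{2\alpha}I .$$

We also have

$$0\le1-\int\sqrt{\rho\rho^v}=\tfrac12\|\sqrt\rho-\sqrt{\rho^v}\|_2^2\le|v|^2I/8.$$

Integrating in time and using (5.1) gives

$$\int_{t_0}^\infty J(v)\,dt\le|v|^2I(t_0)+H^2|v|^{2\alpha}E(t_0).\tag{5.3}$$

**Step 2.** We bound the mass of the steep set by $J$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $F=\chi^4$ satisfies $|F'|+|F''|\le C\sqrt F\,\mathbf 1_{[0,1]}$. Let $\beta(\sigma)=\int\rho\,F(\zeta_{\sigma v})$, so that $\beta(0)=0$.

Since $\partial_\sigma\zeta_{\sigma v}=v\cdot\nabla\zeta_{\sigma v}-v\cdot\nabla w$, integration by parts gives

$$\beta'(\sigma)=\int\rho F'(\zeta_{\sigma v})\,v\cdot\nabla\zeta_{\sigma v}-\int F'(\zeta_{\sigma v})\,v\cdot\nabla\rho=\int\rho\,(F'+F'')(\zeta_{\sigma v})\,v\cdot\nabla\zeta_{\sigma v}.$$

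Where the last integrand is nonzero, $\rho\le e^{1/2}\sqrt{\rho\rho^{\sigma v}}$. The Cauchy–Schwarz inequality gives

$$|\beta'(\sigma)|\le C|v|\,\beta(\sigma)^{1/2}J(\sigma v)^{1/2}.$$

Hence $\beta(1)\le C|v|^2\int_0^1J(\sigma v)\,d\sigma$. The spatial integral in the lemma is at most $\beta(1)$, so (5.3) completes the proof. $\square$

*Proof of Theorem 3.1.* We may assume $\|\phi\|_\infty\le1$.

**Step 1.** We show that

$$\Big|\int\phi\,\mu-\bar\phi\Big|\le Ch^{-1}(d/\eta)^\gamma\,\mathcal E_h(\phi)^{1/2}+C\eta.\tag{5.4}$$

Set $E_0=2d/\sqrt\eta$, so that $E(\eta/2)\le E_0$ by Lemma 5.1. By (5.1), there is $t_0\in[\eta/2,\eta]$ with $I(t_0)\le2E_0/\eta$. Set

$$T=1+\frac{\log(2d/\eta^2)}{2\pi^2}.$$

Then $\|\rho_t-1\|_1\le\eta$ for $t\ge T$, and $e^{V_1T}\le C(d/\eta)^{V_1/\pi^2}$.

Let $\Phi(x)=\mathbb E\phi(x+h\xi)$, so that $\int\Phi=\bar\phi$. Gaussian integration by parts gives $\nabla\Phi(x)=h^{-1}\mathbb E[\xi(\phi(x+h\xi)-\phi(x))]$. Testing with unit vectors, we get

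$$|\nabla\Phi(x)|^2\le h^{-2}\,\mathbb E\big(\phi(x+h\xi)-\phi(x)\big)^2 .$$

For $x'=x+h\xi$, we have

$$\rho_t(x)\le e\min\{\rho_t(x),\rho_t(x')\}+\rho_t(x)\mathbf 1\{\rho_t(x)>e\rho_t(x')\}.$$

By (5.2),

$$\int_0^T\min\{\rho_t(x),\rho_t(x')\}\,dt\le Ce^{V_1T}\min\{\mu(x),\mu(x')\}.$$

We combine these three inequalities with Lemma 5.4 for $v=h\xi$. Since $\mathbb E|\xi|^4\le3d^2$ and $h\le1\le H$, we obtain

$$\int_{t_0}^T\!\!\int\rho_t|\nabla\Phi|^2\le Ce^{V_1T}h^{-2}\mathcal E_h(\phi)+Cd^2H^2h^{2\alpha}E_0/\eta .$$

Now $\frac d{dt}\int\Phi\rho_t=-\int A\nabla\rho_t\cdot\nabla\Phi$. By the Cauchy–Schwarz inequality and (5.1), for every $t\ge t_0$,

$$\begin{aligned}\Big|\int\Phi\rho_t-\bar\phi\Big|&\le\eta+\Big(\Lambda E_0\int_{t_0}^T\!\!\int\rho_\tau|\nabla\Phi|^2\,dx\,d\tau\Big)^{1/2}\\&\le\eta+Ch^{-1}(d/\eta)^\gamma\mathcal E_h(\phi)^{1/2}+Cd^2Hh^\alpha/\eta .\end{aligned}$$

The last term is $C\eta$ by the choice of $h$.

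We average this bound according to (5.2). The times $t<t_0$ have total weight at most $V_1\eta$. Finally, Theorem 2.1 gives

$$\Big|\int(\Phi-\phi)\mu\Big|\le\mathbb E\|\mu(\cdot-h\xi)-\mu\|_1\le h\int|\nabla\mu|\le Ch\sqrt d\le C\eta .$$

This proves (5.4).

**Step 2.** Apply (5.4) to $|\phi-\bar\phi|/2$, noting that $\mathcal E_h(|\phi-\bar\phi|)\le\mathcal E_h(\phi)$. It remains to bound $\int|\phi-\bar\phi|\,dx$. Fourier expansion on $\mathbb T$ and the bound $\mu\ge c$ give

$$\mathcal E_h(\phi)\ge2c\big(1-e^{-\pi^2h^2/2}\big)\|\phi-\bar\phi\|_2^2\ge ch^2\|\phi-\bar\phi\|_1^2 .$$

The theorem follows. $\square$

*Proof of Corollary 3.1.* The folded Gaussian proposal is symmetric. The transition operator $\mathsf K$ of the walk is therefore self-adjoint on $L^2(\mu^\delta)$. Its spectrum lies in $[0,1]$, because the walk stays put with probability at least $1/2$. By (2.1),

$$\langle\phi,(1-\mathsf K)\phi\rangle_{\mu^\delta}\ge\mathcal E_h(\phi)/12 .$$

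After $n$ steps, the density relative to $\mu^\delta$ is $\phi_n=\mathsf K^n(1/\mu^\delta)$, and $0\le\phi_n\le C$. Since $z^{2n}(1-z)\le1/(2n)$ on $[0,1]$, we have $\mathcal E_h(\phi_n)\le C/n$.

As $\int\phi_n\mu^\delta=1$, Theorem 3.1 and (2.2) give

$$\int|\phi_n-1|\,\mu^\delta\le2\int|\phi_n-\bar\phi_n|\,\mu^\delta\le6\int|\phi_n-\bar\phi_n|\,\mu\le C\eta .$$

The $m$ walks are independent, and $m\eta=\varepsilon$. $\square$

### 5.3. Proofs of the oracle inequality and convergence rates

By Corollary 3.1, we may assume that all sensors and centres are independent samples from $\mu^\delta$. This changes probabilities by at most $C\varepsilon$.

**Lemma 5.5.** *Let $\Psi\subseteq\mathcal B$ be finite and $m\ge\varepsilon^{-6}\log^{3/2}(2|\Psi|)$. With probability at least $1-C\varepsilon$,*

$$\max_{\psi\in\Psi}\Big|\widehat\ell(\psi)-\int\psi\,df\Big|\le C(\delta+\varepsilon).$$

*Proof.* We have $\widehat\ell(\psi)-\ell^\delta(\psi)=\sum_iX_i(\psi)/\sum_iW_i$, where

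$$W_i=\frac1{1+y_i},\qquad X_i(\psi)=W_i\big(A(x_i)z_i\cdot\nabla\psi(x_i)+V(x_i)y_i\psi(x_i)-\ell^\delta(\psi)\big).$$

Here $0<W_i\le2$ and $\mathbb EW_i=1/Z$. By Chebyshev's inequality, $m^{-1}\sum_iW_i\ge c$ with probability at least $1-C/m$.

The $X_i(\psi)$ are centred. They are bounded in absolute value by

$$Y_i=C\Big(1+\frac{|\nabla u(x_i)|}{\sqrt d\,(1+u(x_i))}\Big),$$

and $\mathbb EY_i^{3/2}\le C$ by Theorem 2.1. Lemma A.3 and the inequality $(\sum Y_i^2)^{1/2}\le(\sum Y_i^{3/2})^{2/3}$ give

$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1m\sum_iX_i(\psi)\Big|\le C\sqrt{\log(2|\Psi|)}\;m^{-1/3}\le C\varepsilon^2 .$$

Markov's inequality and the last estimate of Theorem 2.1 finish the proof. $\square$

*Proof of Theorem 3.2.* On the event of Lemma 5.5, every $g\in\mathcal F$ satisfies

$$\|\widehat f_{\mathcal F}-g\|_*\le\widehat L(\widehat f_{\mathcal F})+\widehat L(g)\le2\widehat L(g)\le2\|g-f\|_*+C(\delta+\varepsilon).$$

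The triangle inequality gives the result. $\square$

*Proof of Theorem 3.3.* Let $D(x)=\min_j|x-b_j|$.

**Step 1.** The centres cover the source. Let $a_1,\dots,a_k$ attain $e_k(f)$, and partition $\bar\Omega$ into their Voronoi cells $K_j$. Put

$$p_j=f(K_j),\qquad \tau_j=\int_{K_j}|x-a_j|\,df.$$

If $p_j\ge\varepsilon/k$, Markov's inequality gives $f(B(a_j,2\tau_j/p_j))\ge p_j/2$. By Lemma 5.3, the ball $B(a_j,2\tau_j/p_j+\varepsilon\sqrt d)$ then has $\mu^\delta$-mass at least $c\varepsilon^3/k$. Each such ball contains a centre, except with total probability at most $k\exp(-cN\varepsilon^3/k)\le C\varepsilon$.

The remaining cells have total mass at most $\varepsilon$, and $D\le\sqrt d$. Hence

$$d^{-1/2}\int D\,df\le3e_k(f)+2\varepsilon.\tag{5.5}$$

**Step 2.** Interpolation. For $\psi\in\mathcal B$, let $\mathcal Q\psi=\sum_j\psi(b_j)\omega_j$. Then $\int\psi\,d\widehat f_N=\widehat\ell(\mathcal Q\psi)$. By Jensen's inequality,

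$$\sum_j\omega_j|x-b_j|\le\Big(\sum_j\omega_j|x-b_j|^q\Big)^{1/q}\le N^{1/q}D(x)=eD(x).$$

Thus $|\mathcal Q\psi-\psi|\le eD/\sqrt d$. Also $|\nabla\omega_j|\le2q\omega_j/D$ and $\sum_j\nabla\omega_j=0$. Therefore

$$|\nabla\mathcal Q\psi(x)|\le\sum_j|\psi(b_j)-\psi(x)|\,|\nabla\omega_j(x)|\le2eq/\sqrt d,$$

so that $\mathcal Q\psi/(6q)\in\mathcal B$.

**Step 3.** Estimation. Condition on the centres. The difference $\widehat\ell(\mathcal Q\psi)-\int\mathcal Q\psi\,df$ is linear in the vector $(\psi(b_j))_{j\le N}$. As $\psi$ ranges over $\mathcal B$, this vector ranges over a symmetric convex body.

That body has a $1/2$-net, in its own norm, of at most $5^N$ points. The norm of a linear functional is at most twice its largest absolute value on the net. Since $\log(2\cdot5^N)\le3N$, Lemma 5.5 gives, with probability at least $1-C\varepsilon$,

$$\|\widehat f_N-f\|_*\le e\,d^{-1/2}\int D\,df+Cq(\delta+\varepsilon).$$

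We conclude by (5.5) and $3e\le9$. $\square$

*Proof of Theorem 3.4 and Corollary 3.2.* By Lemma A.3 and Markov's inequality, with probability at least $1-C\varepsilon$ the empirical mass of every ball is within $\varepsilon s^2$ of its $\mu^\delta$-mass. Choose $C_0$ at least as large as $1$ and the constants $1/c$ and $C$ of Lemma 5.3. That lemma, with $K=B(x,r)\cap\bar\Omega$, proves the theorem.

For the corollary, let $a$ be a well. Lemma 5.3 with $K=\{a\}$ shows that $B(a,r)$ has empirical mass at least $s^2(p/C_0-\varepsilon)>0$. It therefore contains a sensor $x_i$, and $\widehat M(x_i)\ge p/C_0-\varepsilon>2\varepsilon$.

Conversely, take $\lambda=C_0/\varepsilon$ in the theorem. Then $\widehat M(x_i)>2\varepsilon$ forces $f(B(x_i,\lambda r))>0$. $\square$

### 5.4. Proof of the lower bounds

*Proof of Theorem 4.1.* Let $R=\sqrt d/10$, let $\theta$ be uniform on the unit sphere, and put $M=\mathbb Ee^{R\theta_1}\in[1,e^{1/200}]$. For $a\in\{1/4,3/4\}^d$, let $g_a$ be $M^{-1}$ times the law of $\Pi(a+R\theta)$.

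**Step 1.** The sources $\delta_a$ and $g_a$ have the same potential outside $B(a,R)$. If $|x-a|>R$, then $G(x,\Pi(\cdot))$ solves $-\Delta v+v=0$ near $B(a,R)\subset\mathbb R^d$, because $\Pi$ is $1$-Lipschitz. For every such solution, the mean over the sphere is a fixed multiple of $v(a)$. The solution $e^{x_1}$ shows that this multiple is $M$.

**Step 2.** The two sources are far apart. Let $S=R|\theta_1|$. Then $\mathbb ES^2=10^{-2}$ and $\mathbb ES^4\le3\cdot10^{-4}$, so Hölder's inequality gives $\mathbb ES\ge1/(10\sqrt3)$. A coordinate moved by at most $1/2$ towards the farther face is not folded. Testing with $\psi(x)=d^{-1}\sum_j|x_j-a_j|\in\mathcal B$, we get

$$\|g_a-\delta_a\|_*\ge\frac{\mathbb E[S\mathbf 1_{S\le1/2}]}{2M}\ge\frac{\mathbb ES-2\mathbb ES^2}{2M}\ge\frac1{60}.$$

**Step 3.** The ball is hard to hit. Fix $x$ and choose $a$ uniformly. The events $|x_j-a_j|\ge1/4$ are independent, and each has probability at least $1/2$. If $|x-a|\le R$, at most $0.16d$ of them occur. By Hoeffding's inequality, this has probability at most $e^{-2(0.34)^2d}\le e^{-d/5}$.

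For (i), let $\mathcal F$ consist of all $\delta_a$ and $g_a$. For some $a$, the design misses $B(a,R)$ with probability at least $1/2$. On this event, the method returns the same output for $\delta_a$ and $g_a$. By Step 2, that output is at distance at least $1/120$ from one of them.

For (ii), take the sources $0$ and $\delta_a-g_a$. Apply the same argument to the points that the method selects when every measurement returns zero. $\square$

## 6. Conclusions and Discussions

The potential of a nonnegative source guides a random walk to the source in polynomial time. The walk needs no knowledge of the coefficients beyond a priori bounds, and it tolerates 50% noise. With sensors placed in this way, the reconstruction errors have dimension-free constants. Every nonadaptive design needs exponentially many measurements in the worst case.

The exponent in (2.3) has not been optimized, and we make no claim about practical running times. The proof uses the product structure of the cube and the Hölder continuity of $A$. We do not know whether polynomial mixing holds for merely measurable conductivities.

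## Appendix A. Supplementary Lemmas

**Lemma A.1** (Heat Kernel and Green Function, cf. [3, 8, 16]).

*(i) For $t>0$, the kernel $p_t$ is symmetric, continuous, strictly positive and has integral one. For $t\le1$, it satisfies a Gaussian upper bound with constants depending on $d$. For a finite measure $\nu$, the map $t\mapsto P_t\nu$ is $C^1$ from $(0,\infty)$ to $H^1$.*

*(ii) (Davies–Gaffney) For measurable sets $K,K'$,*

$$\|\mathbf 1_KP_t\mathbf 1_{K'}\|_{L^2\to L^2}\le\exp\big(-\operatorname{dist}(K,K')^2/(4\Lambda t)\big).$$

*(iii) The Green function is symmetric, and*

$$\int_0^\infty e^{-V_1t}p_t\,dt\le G\le\int_0^\infty e^{-V_0t}p_t\,dt.$$

*The potential $u$ belongs to $W^{1,1}(\Omega)$, and $\int\psi\,df=\int(A\nabla u\cdot\nabla\psi+Vu\psi)$ for every Lipschitz $\psi$.*

Part (i) justifies the differentiations and limits in Section 5. Its dimension-dependent constants enter none of our bounds.

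**Lemma A.2** (Entropy Inequalities, cf. [4, Chapter 5] and [6, Chapter 4]). *Let $g$ be a probability density on $\Omega$ with $\sqrt g\in H^1$, and let $g_j$ be its integral in the $j$-th coordinate. Then*

$$\frac12\|g-1\|_1^2\le\int g\log g\le\sum_{j=1}^d\int g\log\frac g{g_j}\le\frac1{2\pi^2}\int\frac{|\nabla g|^2}g .$$

**Lemma A.3** (Empirical Processes, cf. [6, Chapters 11 and 13] and [12]). *Let $(X_i(\psi))_{\psi\in\Psi}$, $i\le m$, be independent centred random vectors with $|X_i(\psi)|\le Y_i$. Then*

$$\mathbb E\max_{\psi\in\Psi}\Big|\sum_iX_i(\psi)\Big|\le2\sqrt{2\log(2|\Psi|)}\ \mathbb E\Big(\sum_iY_i^2\Big)^{1/2}.$$

*For $m$ independent samples from a distribution on $\mathbb R^d$, the expected largest difference between the empirical and true mass of a Euclidean ball is at most an absolute constant times $\sqrt{d/m}$.*
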